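# Rounding AIC: sharp limits for reduction compatible variable selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Ding, Tarokh and Yang reconcile consistency with asymptotic efficiency through a nonlinear penalty. Their result needs the true dimension in the parametric case to be much smaller than the best dimension in the nonparametric case. We show that this separation is unnecessary. Under their remaining conditions, it suffices to round $C_p$ (or AIC, if there are $o(n)$ variables) to a randomly shifted grid of slowly growing mesh, and to break ties by dimension. Rounded AIC is *normal* in their sense: it uses only residual sums of squares, and deleting rejected models does not change its choice.

We then determine how reliable a normal criterion can be. Consider Gaussian regression with unknown variance and at least $2r$ but $o(n)$ orthogonal variables, where $r\to\infty$. Require the selected risk to be asymptotically within a factor $1+\delta$ of the best whenever the best is at least $r\sigma^2/n$. For nested competitors, true dimensions up to $r$ and $0<\delta\le0.7$, the smallest worst-case overfitting probability is asymptotic to $\kappa/(\delta r)$ with $\kappa\approx0.68$, and rounded AIC attains it. We also find the exact constant for larger $\delta$ and for non-nested competitors. In the same setting, every dimension penalty leaves the overfitting probability bounded away from zero, whereas giving up reduction compatibility can make it exponentially small.

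**Keywords:** Asymptotic efficiency, Bridge criterion, Consistency, Lower bound, Reduction compatibility

## 1. Introduction

Suppose that we observe $\boldsymbol y_n=\boldsymbol f_n+\boldsymbol e_n\in\mathbb R^n$ and must choose a model from a list $\mathcal A_n$ of subsets of $d_n$ variables. Model $\alpha$ has dimension $d(\alpha)$, least squares fit $\hat{\boldsymbol f}_n(\alpha)$ and residual sum of squares $S_n(\alpha)$. Its loss is $\mathcal L_n(\alpha)=n^{-1}\|\boldsymbol f_n-\hat{\boldsymbol f}_n(\alpha)\|^2$ and its risk is $\mathcal R_n(\alpha)=E\mathcal L_n(\alpha)$. If some candidate is correct (the parametric case), we want *consistency*: the smallest correct model should be selected with probability tending to one. Otherwise (the nonparametric case), we want *efficiency*: the ratio of the selected loss or risk to the smallest one should tend to one in probability.

Classical criteria achieve one of these goals. BIC is consistent, while AIC and $C_p$ are efficient (Shibata, 1981; Li, 1987; Shao, 1997). Consistency is incompatible with minimax rate optimality (Yang, 2005), but several hybrid procedures combine it with efficiency or with nearly optimal rates under further conditions (Ing, 2007; Liu and Yang, 2011; Zhang and Yang, 2015; van der Pas and Grünwald, 2018). See Ding et al. (2018b) for a survey.

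Our starting point is the paper *Optimal variable selection in regression models* by Ding, Tarokh and Yang, cited below as DTY. Building on Ding et al. (2018a), it proposes the Bridge criterion (BC). This criterion penalizes dimension $k$ by $\lambda_n(1+\frac12+\cdots+\frac1k)$ and searches among models no larger than the $C_p$ choice. Theorem 2 of DTY gives consistency if the true dimension is $o(\lambda_n)$, and efficiency if $\lambda_n$ is at most of order $d/\log d$, where $d$ is the best dimension. The two guarantees therefore concern separated ranges of dimension.

DTY also single out a natural class of criteria. A criterion is *normal* if it has the following properties.

(P1) *Least squares sufficiency.* Its choice from a list depends on the data only through the residual sums of squares of the models on that list.

(P2) *Reduction compatibility.* If it chooses $\alpha$ from a list, then it chooses $\alpha$ from every sublist containing $\alpha$.

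AIC and BIC are normal. Property (P2) is the classical independence of irrelevant alternatives (Chernoff, 1954). We ask the following.

*Can a normal criterion be consistent and efficient over the same range of dimensions? If so, how small can its probability of overfitting be?*

Theorem 1 answers the first question affirmatively by rounding AIC. Theorem 2, our main result, answers the second with an exact constant. Together with Theorem 3, it gives the following picture in the Gaussian setting of the Summary.

| Class of criteria | Best worst-case overfitting probability |
|---|---|
| Any dimension penalty, including BC | has a positive limit, about $0.29$ for small $\delta$ |
| (P1) and (P2) | asymptotic to $\kappa/(\delta r)$, with $\kappa\approx0.68$ |
| (P1) only | $O(e^{-0.3\delta r})$ |

The lower bound in the middle row assumes no functional form or monotonicity, and it allows randomization.

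Several ingredients come from elsewhere. The description of AIC's overfitting by the maximum of a random walk is due to Shibata (1976) and Woodroofe (1982). Choosing the simplest model whose score is near the best is the idea of the one standard error rule (Breiman et al., 1984), and such threshold comparisons are well known to be intransitive (Luce, 1956; Tversky, 1969). Randomly shifted rounding is a standard way to stabilize an algorithm (e.g., Impagliazzo et al., 2022). Our Lemma 3 is a directed analogue of the triangle inequality for hashing probabilities (Charikar, 2002). A different limitation of dimension penalties, caused by heteroscedasticity, was proved by Arlot (2008). We know of no earlier use of rounding to make AIC consistent, and of no earlier lower bound on the overfitting probability of general normal criteria.

Section 2 defines the criterion. Section 3 states the results, and Section 4 concludes. Proofs are in the supporting materials.

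## 2. A rounded selection criterion

We measure fit in one of two forms,
$$F_n(\alpha)=n\log S_n(\alpha)\qquad\text{or}\qquad F_n(\alpha)=S_n(\alpha)/\hat\sigma_n^2,$$
where $\hat\sigma_n^2$ estimates the noise variance. We call these the logarithmic and plug-in forms. Let $h_n>0$, and let $U$ be uniform on $[0,1]$ and independent of the data. Given a penalty function, the *rounded criterion* selects
$$\hat\alpha_n=\underset{\alpha\in\mathcal A_n}{\arg\min}\left\lfloor\frac{F_n(\alpha)+\mathrm{pen}\{d(\alpha)\}}{h_n}+U\right\rfloor. \tag{1}$$
Ties go to the smaller dimension, and then to the earlier model in a fixed ordering. With $\mathrm{pen}(k)=2k$, the two forms give *rounded AIC* and *rounded $C_p$*.

Throughout, a criterion is a measurable rule for choosing from each list. It may depend on $n$, on the design and on an independent random seed. We call it normal if (P1) and (P2) hold for every value of the seed. The logarithmic form of (1) is normal, since it ranks each model by a score that does not involve the other models.

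The intuition has two parts.

1) In the parametric case, the AIC advantage of the best overfitted model over the true one is $O_p(1)$, whatever the true dimension. This advantage matters only if a grid point separates the two scores, which becomes unlikely as $h_n\to\infty$.

2) In the nonparametric case, rounding gives up less than $h_n$ units of AIC. This is negligible if $h_n$ is small compared with $n\min_\alpha\mathcal R_n(\alpha)/\sigma^2$.

## 3. Asymptotic performance of rounded and other criteria

### 3.1. Models and conditions

The design $X_n$ is nonrandom and has full column rank $d_n<n$. The noises are i.i.d. with mean zero and variance $\sigma^2$. Models are nonempty subsets of $\bar\alpha_n=\{1,\dots,d_n\}$. A model is *correct* if its columns span a space containing $\boldsymbol f_n$, and *wrong* otherwise. Put
$$\tau_n(\alpha)=n\mathcal R_n(\alpha)/\sigma^2,\qquad \underline\tau_n=\min\{\tau_n(\alpha):\alpha\in\mathcal A_n\text{ is wrong}\},$$
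with $\min\emptyset=\infty$. In the parametric case, let $\alpha_n^c$ be the smallest correct candidate, and put $m(\alpha)=d(\alpha)-d(\alpha_n^c)$.

Fix $\gamma\ge1$ with $E|e_1|^{4\gamma}<\infty$. We use the following conditions.

(A1) The sum of $\tau_n(\alpha)^{-\gamma}$ over the wrong candidates tends to zero.

(A2) Every correct candidate contains $\alpha_n^c$, and $d(\alpha_n^c)/\underline\tau_n\to0$.

(A3) Let $Z_n(\ell)$ be the sum of $m(\alpha)^{-\gamma}$ over the correct candidates with $m(\alpha)>\ell$. Then $\limsup_nZ_n(0)<\infty$ and $\lim_{\ell\to\infty}\limsup_nZ_n(\ell)=0$.

These are, in order, conditions (13), (8)–(9) and (23)–(24) of DTY.

### 3.2. Consistency and efficiency of rounding

**Theorem 1.** *Use rounded $C_p$ with $\hat\sigma_n^2\to_p\sigma^2$, or rounded AIC with $d_n+h_n=o(n)$. Assume (A1), $h_n\to\infty$ and $h_n/\underline\tau_n\to0$.*

*(i) In the nonparametric case, the criterion is asymptotically loss and risk efficient.*

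*(ii) In the parametric case, if (A2) and (A3) hold, then $\mathbb P(\hat\alpha_n=\alpha_n^c)\to1$.*

*For rounded AIC with Gaussian noise and $h_n=o(\sqrt n)$, both conclusions also hold with $U=0$.*

**Remark 1 (Comparison with BC).** Let $\lambda_n\to\infty$. In both cases of Theorem 2 of DTY, their condition (16) or (25) gives $\lambda_n=O(\underline\tau_n)$. Rounded $C_p$ with $h_n=\sqrt{\lambda_n}$ therefore works wherever that theorem guarantees that BC does. It needs neither their bound (22) on the true dimension nor regularity of the risk function. For instance, $h_n=\log n$ accommodates both a true dimension of order $n^{0.9}$ and a best nonparametric dimension of order $n^{0.1}$. No $\lambda_n$ meets the conditions of DTY in both situations.

### 3.3. How reliable can a normal criterion be?

For the rest of Section 3, the noise is Gaussian, the columns of $X_n$ are orthogonal, and $\sigma$ ranges over a fixed nonempty set $\Sigma\subseteq(0,\infty)$. Let $D_n$ and $r_n$ be integers with
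$$D_n\to\infty,\qquad 2D_n\le d_n=o(n),\qquad D_n\le r_n=o(n),\qquad D_n/r_n\to\rho\in[0,1]. \tag{2}$$
Here $D_n$ bounds the true dimension, and $r_n$ is the risk level above which we require good prediction.

A criterion has *tolerance* $\delta\ge0$ if
$$\mathbb P\Big\{\mathcal R_n(\hat\alpha_n)>(1+\delta+\eta)\min_{\alpha\in\mathcal A_n}\mathcal R_n(\alpha)\Big\}\to0 \tag{3}$$
for every $\eta>0$ and every sequence of nonparametric problems $(\mathcal A_n,\boldsymbol f_n,\sigma_n)$ that has $\sigma_n\in\Sigma$ and $\underline\tau_n\ge r_n$, and satisfies (A1) for some $\gamma$. Tolerance zero is risk efficiency on this class.

To measure overfitting, we must specify the competitors of the true model. A *pattern* $\mathcal B$ is a fixed family of finite sets of positive integers. It contains $\emptyset$ and $\{1\}$, and its number of members of size $m$ is bounded by a polynomial in $m$. Given a model $\alpha$, let $j_1<j_2<\cdots$ be the variables outside $\alpha$, and put
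$$\alpha\oplus B=\alpha\cup\{j_i:i\in B\},\qquad \mathcal A(\alpha)=\big\{\alpha\oplus B:B\in\mathcal B,\ B\subseteq\{1,\dots,d_n-d(\alpha)\}\big\}.$$
The *overfitting probability* of a criterion is
$$\varepsilon_n=\sup\mathbb P\{\text{the choice from }\mathcal A(\alpha)\text{ is not }\alpha\}.$$
The supremum is over all $\alpha$ with $d(\alpha)\le D_n$, all $\sigma\in\Sigma$ and all $\boldsymbol f_n$ for which $\alpha$ is correct.

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables, and write $Q_B=\sum_{i\in B}\xi_i^2$. For $\lambda>1$, let
$$M(\lambda)=\max_{B\in\mathcal B}(Q_B-\lambda|B|),$$
with maximizer $B^*(\lambda)$. Define
$$\kappa(\lambda)=EM(\lambda),\qquad \nu(\lambda)=E|B^*(\lambda)|,\qquad p(\lambda)=\mathbb P\{M(\lambda)>0\}.$$

**Theorem 2.** *In the above setting, let $\delta>0$. Assume that $\Sigma$ contains a nondegenerate interval or that $r_n=o(\sqrt n)$.*

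*(i) If $\rho>0$, then every normal criterion with tolerance $\delta$ satisfies*
$$\liminf_{n\to\infty}r_n\varepsilon_n\ \ge\ \Phi(\delta,\rho):=\min_{2\le\lambda<2+\delta/\rho}\frac{\kappa(\lambda)}{\delta-(\lambda-2)\rho}. \tag{4}$$
*A normal criterion of the form (1) has tolerance $\delta$ and $r_n\varepsilon_n\to\Phi(\delta,\rho)$. If $\delta\le\rho\kappa(2)/\nu(2)$, then $\Phi(\delta,\rho)=\kappa(2)/\delta$, and rounded AIC with $h_n=\delta r_n$ is such a criterion.*

*(ii) If $\rho=0$, then every normal criterion with tolerance $\delta$ satisfies*
$$\varepsilon_n\ge\frac1{D_n}\exp\Big[-\{1+o(1)\}\frac{\delta r_n}{2D_n}\Big].$$
*A normal criterion of the form (1) has tolerance $\delta$ and satisfies the reverse inequality.*

*If $r_n=o(\sqrt n)$, the bounds are attained with $U=0$.*

**Corollary 1.** *Under the conditions of Theorem 2(i), every normal criterion with tolerance zero has $r_n\varepsilon_n\to\infty$. Conversely, if $h_n\to\infty$ and $h_n=o(r_n)$, then rounded AIC has tolerance zero and $\varepsilon_n\le\{\kappa(2)+o(1)\}/h_n$.*

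**Remark 2 (The constants).** For the nested pattern $\mathcal B=\{\emptyset,\{1\},\{1,2\},\dots\}$, the identities of Spitzer (1956) give
$$\kappa(2)=\sum_{m\ge1}\frac{E(\chi_m^2-2m)_+}{m}\approx0.68,\qquad \nu(2)=\sum_{m\ge1}\mathbb P(\chi_m^2>2m)\approx0.94,$$
and $p(2)\approx0.29$. If $\mathcal B$ consists of all subsets of $\{1,\dots,L\}$, then $\kappa(2)\approx0.258L$ and $\nu(2)\approx0.157L$. Rounded AIC does not depend on the pattern. When $\rho=1$ and $\delta\le0.7$, it is optimal for all these patterns at once.

**Remark 3 (What the lower bound uses).** The proof applies (3) only to lists of two nested models. By (P2), adding wrong models to $\mathcal A(\alpha)$ cannot increase the probability of selecting $\alpha$, however strong the signal is. For the nested pattern, the proof visits only the models $\{1,\dots,k\}$. Gram–Schmidt orthogonalization leaves these unchanged, so this lower bound also holds for order selection with any full rank design.

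### 3.4. Comparison with other classes of criteria

Call a criterion *penalized* if it minimizes $F_n(\alpha)+\mathrm{pen}_n\{d(\alpha)\}$ for an arbitrary deterministic function $\mathrm{pen}_n$. Either form of $F_n$ is allowed, with $\hat\sigma_n^2=S_n(\bar\alpha_n)/(n-d_n)$. The minimum may be taken over the whole list, or over the candidates whose dimension is at most that of the minimizer of $F_n(\alpha)+2d(\alpha)$. This class contains BC with any $\lambda_n$.

**Theorem 3.** *Consider the Gaussian setting of Section 3.3, with any $\Sigma$.*

*(i) If $\rho>0$ and $\delta\ge0$, then every penalized criterion with tolerance $\delta$ has $\liminf_n\varepsilon_n\ge p(2+\delta/\rho)>0$. Some penalized criterion with tolerance $\delta$ attains this bound.*

*(ii) Let $\delta>0$. Select a candidate of smallest dimension among those whose AIC is within $\delta r_n$ of the minimum over the list. This rule satisfies (P1), has tolerance $\delta$, and has $\varepsilon_n=O(e^{-0.3\delta r_n})$.*

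Thus no reshaping of the harmonic penalty can remove the separation of dimensions. Also, the slow rate in (4) is caused by (P2), and not by a lack of information in the data.

The condition on the variance in Theorem 2 cannot be dropped.

**Proposition 1.** *In the same setting, let $\delta>0$, $\Sigma=\{1\}$ and $r_n/\sqrt n\to\infty$. The normal criterion that minimizes*
$$\max\{S_n(\alpha),\ n-d(\alpha)+\delta r_n\}+2d(\alpha)$$
*has tolerance $\delta$, and $\varepsilon_n\le\exp\{-\delta^2r_n^2/(5n)\}$ for large $n$.*

In particular, (4) fails for known variance when $r_n/\sqrt{n\log n}\to\infty$.

## 4. Conclusion

Rounding makes AIC consistent while preserving its efficiency and its reduction compatibility, under the conditions of Theorem 1. In the Gaussian setting with overlapping ranges of dimension, no normal criterion improves on the best rounded criterion, even by a constant factor. An exponential improvement is available if rejected models are allowed to influence the choice.

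Some questions remain. Our lower bounds assume Gaussian noise. For known variance, we have not determined the optimal rate when $r_n$ is of order $\sqrt n$ or larger. Theorem 2 also does not cover general criteria that may always consult the residual sum of squares of a fixed reference model.

## 5. Supplementary material

All proofs follow the references.

## References

Arlot, S. (2008). Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141.

Bobkov, S. G. and G. P. Chistyakov (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci. 199*, 100–106.

Breiman, L., J. H. Friedman, R. A. Olshen, and C. J. Stone (1984). *Classification and Regression Trees*. Wadsworth.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *Proc. 34th ACM STOC*, pp. 380–388.

Chernoff, H. (1954). Rational selection of decision functions. *Econometrica 22*, 422–443.

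Ding, J., V. Tarokh, and Y. Yang (DTY). Optimal variable selection in regression models. Manuscript.

Ding, J., V. Tarokh, and Y. Yang (2018a). Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Inf. Theory 64*, 4024–4043.

Ding, J., V. Tarokh, and Y. Yang (2018b). Model selection techniques: an overview. arXiv:1810.09583.

Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022). Reproducibility in learning. In *Proc. 54th ACM STOC*, pp. 818–831.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist. 35*, 1238–1277.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist. 15*, 958–975.

Liu, W. and Y. Yang (2011). Parametric or nonparametric? A parametricness index for model selection. *Ann. Statist. 39*, 2074–2102.

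Luce, R. D. (1956). Semiorders and a theory of utility discrimination. *Econometrica 24*, 178–191.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*, 221–242.

Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika 63*, 117–126.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*, 45–54.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc. 82*, 323–339.

Tversky, A. (1969). Intransitivity of preferences. *Psychol. Rev. 76*, 31–48.

van der Pas, S. and P. Grünwald (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica 28*. arXiv:1408.5724.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl. 5*, 302–305.

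Woodroofe, M. (1982). On model selection and the arc sine laws. *Ann. Statist. 10*, 1182–1194.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika 92*, 937–950.

Zhang, Y. and Y. Yang (2015). Cross-validation for selecting a model selection procedure. *J. Econometrics 187*, 95–112.

# Supporting materials

## A. Notation

We often drop the subscript $n$. Let $P_\alpha$ be the projection onto the columns of model $\alpha$, and let $P_\alpha^\perp=I-P_\alpha$. The letters $C$ and $c'$ denote positive constants that do not depend on $n$ and may change from line to line.

For $\lambda>1$, Chernoff's bound shows that $\mathbb P(\chi_m^2>\lambda m+x)$ decays exponentially in both $m$ and $x\ge0$. In particular, since $Ee^{\xi_1^2/3}=\sqrt3$,
$$\mathbb P(c\chi_m^2>2m+x)\le0.95^m e^{-x/(3c)}\qquad(1\le c\le1.1,\ x\ge0). \tag{5}$$
A pattern has only polynomially many sets of each size. Hence almost surely only finitely many $B\in\mathcal B$ have $Q_B\ge\lambda|B|$, and $M(\lambda)$ is integrable. For each $\lambda$, the maximizer $B^*(\lambda)$ is almost surely unique. It follows that $\kappa$ is positive, convex and differentiable on $(1,\infty)$, with $\kappa'=-\nu$, and that $p$ is continuous.

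## B. Proof of Theorem 1

We first bound the effect of nearly minimizing AIC or $C_p$, following the standard argument of Li (1987) and Shao (1997).

**Lemma 1.** *Assume (A1), and let $0\le w_n=O(\underline\tau_n)$. Assume $\hat\sigma_n^2\to_p\sigma^2$ in the plug-in form, and $d_n+w_n=o(n)$ in the logarithmic form. Suppose that $\hat\alpha$ minimizes $F(\alpha)+2d(\alpha)$ over $\mathcal A_n$ to within $w_n$. In the nonparametric case,*
$$\tau(\hat\alpha)/\underline\tau_n\le1+w_n/\underline\tau_n+o_p(1).$$
*In the parametric case, if (A2) holds and $w_n=o(\underline\tau_n)$, then $\hat\alpha$ is correct with probability tending to one.*

*Proof.* Rescale so that $\sigma=1$, and put $\Gamma(\alpha)=S(\alpha)+2d(\alpha)-\|\boldsymbol e\|^2$. Then
$$\Gamma(\alpha)=\tau(\alpha)+2\boldsymbol e^{\mathrm T}P_\alpha^\perp\boldsymbol f-\{\boldsymbol e^{\mathrm T}P_\alpha\boldsymbol e-d(\alpha)\},\qquad n\mathcal L(\alpha)=\tau(\alpha)+\{\boldsymbol e^{\mathrm T}P_\alpha\boldsymbol e-d(\alpha)\}.$$
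The inequalities of Whittle (1960) give, for any vector $\boldsymbol a$ and any projection $P$ of rank $k$,
$$E|\boldsymbol a^{\mathrm T}\boldsymbol e|^{2\gamma}\le C\|\boldsymbol a\|^{2\gamma},\qquad E|\boldsymbol e^{\mathrm T}P\boldsymbol e-k|^{2\gamma}\le Ck^\gamma. \tag{6}$$
Since $\tau(\alpha)=\|P_\alpha^\perp\boldsymbol f\|^2+d(\alpha)$, Markov's inequality and (A1) yield
$$\Gamma(\alpha)/\tau(\alpha)\to_p1,\qquad \mathcal L(\alpha)/\mathcal R(\alpha)\to_p1, \tag{7}$$
uniformly over the wrong candidates.

Let $\alpha^*$ minimize the risk. In the parametric case, $\alpha^*=\alpha^c$ for large $n$. Put $v=2d(\alpha^*)-2d(\hat\alpha)+w_n$, and work on the event that $\hat\alpha$ is wrong, so that $|v|\le C\tau(\hat\alpha)$.

By assumption, $S(\hat\alpha)-S(\alpha^*)$ is at most $\hat\sigma^2v$ in the plug-in form, and at most $S(\alpha^*)(e^{v/n}-1)$ in the logarithmic form. In the latter, $|v|=o(n)$ and $S(\alpha^*)=n+o_p(n)+O_p\{\tau(\alpha^*)\}$. Both bounds therefore equal $v+o_p\{\tau(\hat\alpha)\}$. By (7),
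$$\{1+o_p(1)\}\tau(\hat\alpha)\le\Gamma(\alpha^*)+w_n.$$
In the nonparametric case, $\Gamma(\alpha^*)=\{1+o_p(1)\}\underline\tau_n$, which proves the first claim. In the parametric case, the right side is at most $2d(\alpha^c)+w_n=o(\underline\tau_n)$, so the event has vanishing probability. ∎

Rounded AIC and rounded $C_p$ satisfy the hypothesis of Lemma 1 with $w_n=h_n$. Together with (7), this proves part (i) and excludes wrong models in part (ii), for any value of $U$.

It remains to exclude overfitting. For a general penalty, define
$$M_n=\max_{\alpha\in\mathcal A_n,\ \alpha\supseteq\alpha^c}\big[F(\alpha^c)+\mathrm{pen}\{d(\alpha^c)\}-F(\alpha)-\mathrm{pen}\{d(\alpha)\}\big].$$
A proper superset of $\alpha^c$ can be selected only if its rounded score is strictly smaller. This requires the fractional part of $[F(\alpha^c)+\mathrm{pen}\{d(\alpha^c)\}]/h_n+U$ to be below $M_n/h_n$. That fractional part is uniform and independent of the data, so
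$$\mathbb P(\hat\alpha\supsetneq\alpha^c)\le E\min(1,M_n/h_n). \tag{8}$$

Now take $\mathrm{pen}(k)=2k$ and $\sigma=1$, and put $Q(\alpha)=\boldsymbol e^{\mathrm T}(P_\alpha-P_{\alpha^c})\boldsymbol e$. The difference $F(\alpha^c)-F(\alpha)$ equals $Q(\alpha)/\hat\sigma^2$ in the plug-in form, and is at most $nQ(\alpha)/S(\bar\alpha_n)$ in the logarithmic form. With probability tending to one, it is thus at most $\frac32Q(\alpha)$ for all correct $\alpha$. By (6), writing $m=m(\alpha)$,
$$\mathbb P\{\tfrac32Q(\alpha)-2m>x\}\le Cm^\gamma(m+2x)^{-2\gamma}.$$
Summing separately over $m>\ell$ and $m\le\ell$ gives
$$\mathbb P(M_n>x)\le CZ_n(\ell)+C(\ell/x)^{2\gamma}Z_n(0)+o(1).$$
By (A3), $M_n=O_p(1)$. Hence (8) tends to zero, proving part (ii).

Finally, let $U=0$ and use the logarithmic form with Gaussian noise. Then $M_n$ depends only on the direction of the residual vector of $\alpha^c$, and is independent of $S(\alpha^c)$. The variable $n\log S(\alpha^c)$ has a unimodal density $g$ with $\sup g=O(n^{-1/2})$. Unimodality gives
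$$h_n\sum_{j\in\mathbb Z}g(t+jh_n)\le1+h_n\sup g\qquad\text{for all }t.$$
The fractional part used above therefore has density at most $1+O(h_n/\sqrt n)$. So (8) holds with this extra factor, uniformly in $\sigma$. ∎

## C. Proof of Theorem 2 and Corollary 1

### C.1. The minimization in (4)

The objective diverges at the right endpoint, so a minimizer $\lambda$ exists. Since $\kappa'=-\nu$, the first order condition gives $\nu(\lambda)\le\rho\Phi$, with equality if $\lambda>2$. In either case,
$$\frac{\nu(\lambda)}{\Phi}\le\rho,\qquad \frac{\kappa(\lambda)+(\lambda-2)\nu(\lambda)}{\Phi}=\delta. \tag{9}$$
If $\delta\le\rho\kappa(2)/\nu(2)$, convexity gives $\kappa(\lambda)\ge\kappa(2)\{1-(\lambda-2)\rho/\delta\}$ for all $\lambda\ge2$. Then $\lambda=2$ is a minimizer.

Also, $1/\Phi=\max_{\lambda\ge2}\{\delta-(\lambda-2)\rho\}/\kappa(\lambda)$. Locally in $(\delta,\rho)$, this maximum can be restricted to a fixed compact interval. Hence $\Phi$ is continuous for $\delta,\rho>0$.

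### C.2. Upper bounds

Use the logarithmic form of (1) with $\lambda\ge2$ and
$$\mathrm{pen}(k)=2k+(\lambda-2)\min(k,D+\ell),\qquad \ell=\lceil\sqrt D\rceil. \tag{10}$$
The selected model minimizes AIC to within $w_n=h_n+(\lambda-2)(D+\ell)$. By Lemma 1, the criterion has tolerance $\delta$ whenever $w_n/r\to\delta$.

Let $\alpha$ be correct with $d(\alpha)\le D$. Identify $\xi_i$ with the standardized noise coordinate along variable $j_i$, and fix $c\in(1,1.1]$. Outside an event of probability at most $e^{-c'n}$, we have $S(\bar\alpha_n)\ge n\sigma^2/c$. Then $F(\alpha)-F(\alpha\oplus B)\le cQ_B$ for all $B$, and so
$$M_n\le M_n':=\max_{B\in\mathcal B}\{cQ_B-2|B|-(\lambda-2)\min(|B|,\ell)\}. \tag{11}$$
By (8), $\varepsilon_n\le EM_n'/h_n+e^{-c'n}$.

For fixed $\lambda$, dominated convergence, with dominating variable $cM(2/c)$, gives $EM_n'\to c\kappa(\lambda/c)$. Letting $c\downarrow1$, we obtain, for $h_n=O(r)$,
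$$\limsup_n h_n\varepsilon_n\le\kappa(\lambda). \tag{12}$$
For part (i), take $\lambda$ to be a minimizer in (4) and $h_n=\{\delta-(\lambda-2)\rho\}r$.

For part (ii), take $\lambda=2+u$ with $u=\delta r/D$, and take $h_n=D$. Again $w_n/r\to\delta$. Bound $M_n'$ by the sum of the positive parts of its terms. Each of the finitely many singletons contributes at most $2ce^{-u/(2c)}$ in expectation. By (5), the larger sets together contribute at most $Ce^{-2u/(3c)}$. Therefore
$$\varepsilon_n\le CD^{-1}e^{-u/(2c)}+e^{-c'n}.$$
Since $u\to\infty$, $u=o(n)$ and $c$ can be arbitrarily close to one, this is the claimed bound.

In both cases $h_n=O(r)$. The last paragraph of Section B thus allows $U=0$ when $r=o(\sqrt n)$.

### C.3. Pairwise preferences

Fix a normal criterion with tolerance $\delta$. The plan is to join two models by a chain of small steps, each of which resembles overfitting. Tolerance forces a preference for the last model over the first, and (P2) then forces a preference for the larger model at some step.

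If $\Sigma$ contains a nondegenerate interval, let $\sigma$ be random in $\Sigma$, with $\log\sigma^2$ uniform on a fixed nondegenerate interval. Otherwise, fix any $\sigma\in\Sigma$. Let $q_k$ be the density of $n\log(\sigma^2\chi_k^2/n)$, with $\sigma$ independent of the chi-squared variable. Lemma 2 below provides intervals $J_n$ such that
$$\int_{J_n}q_n\to1,\qquad r\sup q_n\to0,\qquad \frac{q_k(t+x)}{q_n(t)}\to1. \tag{13}$$
The last limit is uniform over $t\in J_n$ and $|k-n|+|x|\le Kr$, for each fixed $K$.

Call $n\log\{S(\alpha)/n\}$ the *level* of $\alpha$. For $\alpha\subsetneq\beta$ and $x>0$, let $\phi_{\alpha\beta}(t,x)$ be the probability, over the seed, that $\beta$ is chosen from $\{\alpha,\beta\}$ when $\beta$ has level $t$ and $\alpha$ has level $t+x$. This is well defined by (P1). Put
$$\pi_{\alpha\beta}(x)=\int_{J_n}\phi_{\alpha\beta}(t,x)q_n(t)\,dt.$$

Suppose that $\alpha$ is correct and $d(\alpha)\le D$. Its level has density $q_{n-d(\alpha)}$ and is independent of the direction of its residual vector. Let an event $\Omega$ and a nonempty set $B$ be determined by this direction, with $\alpha\oplus B\in\mathcal A(\alpha)$. Then $X=F(\alpha)-F(\alpha\oplus B)$ is also determined by the direction. Suppose that $X\le Kr$ on $\Omega$.

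If $\alpha\oplus B$ is chosen from the pair, then by (P2) $\alpha$ is not chosen from $\mathcal A(\alpha)$. Conditioning on the direction and using (13), we get, uniformly in $\alpha$,
$$E\{\pi_{\alpha,\alpha\oplus B}(X);\,\Omega\}\le\{1+o(1)\}\varepsilon_n. \tag{14}$$

We also use the following fact (Bobkov and Chistyakov, 2014).

(F) A sum of $N$ independent random variables, each with density at most $H$, has density at most $H\sqrt{2/N}$.

### C.4. Lower bound in part (i)

*Step 1: one step of the chain.* Fix $\delta'>\delta$ and $0<\rho'<\rho$. Put $\Phi'=\Phi(\delta',\rho')$, and let $\lambda$ be a corresponding minimizer. Let $B_L$ maximize $Q_B-\lambda|B|$ among the sets $B\in\mathcal B$ contained in $\{1,\dots,L\}$. Define
$$\Omega_L=\Big\{B_L\ne\emptyset,\ \sum_{i\le L}\xi_i^2\le L^2\Big\}.$$
Almost surely, $B_L=B^*(\lambda)$ and $\sum_{i\le L}\xi_i^2\le L^2$ for all large $L$. Moreover, $2|B_L|\le Q_{B_L}\le4M(3/2)$. By dominated convergence and (9), applied to $(\delta',\rho')$, we can fix $L$ and $\eta>0$ such that
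$$\frac{E(|B_L|;\Omega_L)}{\Phi'}<\rho,\qquad \frac{E(Q_{B_L}-2|B_L|;\Omega_L)}{\Phi'}>\delta+\eta. \tag{15}$$

When $\alpha$ is correct, rescale its residual vector to have length $\sqrt n$. Let $\boldsymbol v$ be its coordinates along the variables $j_1,\dots,j_L$. These are $L$ coordinates of a uniform point on a sphere of radius $\sqrt n$ in dimension $n-d(\alpha)$. On $\{\|\boldsymbol v\|\le L\}$, the ratio of their density to the standard Gaussian density therefore tends to one uniformly. Also,
$$F(\alpha)-F(\alpha\oplus B)=g_n\Big(\sum_{i\in B}v_i^2\Big),\qquad g_n(z)=-n\log(1-z/n).$$
Apply (14), with $B_L$ and $\Omega_L$ computed from $\boldsymbol v$. Uniformly over $d(\alpha)\le D$, this gives
$$E\big[\pi_{\alpha,\alpha\oplus B_L}\{g_n(Q_{B_L})\}\,\big|\,\Omega_L\big]\le\{1+o(1)\}\frac{\varepsilon_n}{\mathbb P(\Omega_L)}. \tag{16}$$

*Step 2: the chain.* Let $N=\lfloor\mathbb P(\Omega_L)r/\Phi'\rfloor$. Draw $N$ independent copies $(B_{(i)},x_i)$ of $(B_L,g_n(Q_{B_L}))$ conditioned on $\Omega_L$. Put
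$$m=\sum_i|B_{(i)}|,\qquad G=\sum_ix_i,\qquad \mu=E(G\mid B_{(1)},\dots,B_{(N)}).$$
By (15), the law of large numbers and $g_n(z)\ge z$, the event
$$\mathcal E=\{1+m\le D,\ \ \mu\ge2m+(\delta+\eta)r\}$$
has probability tending to one. Set $\alpha_0=\{1\}$, and set $\alpha_i=\alpha_{i-1}\oplus B_{(i)}$ as long as $d(\alpha_{i-1})\le D$. On $\mathcal E$, all $N$ steps are made.

Given the sets $B_{(i)}$, the $x_i$ are independent and uniformly bounded. Their densities are also uniformly bounded. Indeed, only finitely many sets occur, $Q_{B_L}\ge2$ on $\Omega_L$, chi-squared densities are bounded on $[2,\infty)$, and $g_n'\ge1$. Thus $G\le Cr$, its conditional variance is at most $Cr$, and by (F) its conditional density is at most $C/\sqrt r$. Lemma 4, applied conditionally on the sets, gives
$$E\{\pi_{\alpha_0\alpha_N}(G);\,\mathcal E\}\to1.$$

*Step 3: comparison.* The pair $(B_{(i)},x_i)$ is independent of the earlier steps. By Lemma 3 and (16),
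$$E\{\pi_{\alpha_0\alpha_N}(G);\,\mathcal E\}\le\{1+o(1)\}\frac{N\varepsilon_n}{\mathbb P(\Omega_L)}+o(1)\le\{1+o(1)\}\frac{r\varepsilon_n}{\Phi'}+o(1).$$
Hence $\liminf r\varepsilon_n\ge\Phi(\delta',\rho')$. Letting $(\delta',\rho')\to(\delta,\rho)$ proves (4).

### C.5. Lower bound in part (ii)

Fix $\eta>0$, and put $u=(\delta+2\eta)r/D$, which tends to infinity. Let $N=D-1$ and $\alpha_i=\{1,\dots,i+1\}$. Let $x_1,\dots,x_N$ be independent and uniform on $[u,u+\sqrt u]$.

Their sum $G$ is at most $Cr$, and for large $n$ its mean is at least $2N+(\delta+\eta)r$. Its variance is at most $Cr$, and by (F) its density is at most $C/\sqrt r$. Lemmas 3 and 4 give
$$\sum_{i=1}^NE\pi_{\alpha_{i-1}\alpha_i}(x_i)\ge1-o(1).$$

If $\alpha_{i-1}$ is correct, then $S(\alpha_i)/S(\alpha_{i-1})$ has the $\mathrm{Beta}(b_i,\frac12)$ law, where $b_i=(n-i-1)/2$. So $F(\alpha_{i-1})-F(\alpha_i)$ has density
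$$\frac{e^{-b_ix/n}(1-e^{-x/n})^{-1/2}}{n\,\mathrm B(b_i,\frac12)}\ge c'x^{-1/2}e^{-x/2}.$$
Apply (14) with $B=\{1\}$ and $\Omega=\{u\le X\le u+\sqrt u\}$. This gives $E\pi_{\alpha_{i-1}\alpha_i}(x_i)\le Ce^{(u+\sqrt u)/2}\varepsilon_n$. Therefore
$$\varepsilon_n\ge c'D^{-1}e^{-(u+\sqrt u)/2}.$$
Since $\eta$ is arbitrary, Theorem 2 is proved.

For Corollary 1, tolerance zero implies tolerance $\delta$ for every $\delta>0$, and $\Phi(\delta,\rho)\to\infty$ as $\delta\downarrow0$. The converse follows from Lemma 1 and (12) with $\lambda=2$. ∎

## D. Technical lemmas for the proof of Theorem 2

**Lemma 2.** *Under the assumptions of Theorem 2, there are intervals $J_n$ satisfying (13).*

*Proof.* Put $W_k=n\log(\chi_k^2/n)$. First suppose that $\log\sigma^2$ is uniform on $[a,b]$, and choose $s_n=o(n)$ with $s_n/r\to\infty$. Then
$$q_k(t)=\frac{\mathbb P(t-W_k\in[na,nb])}{n(b-a)},$$
and $W_k/n\to_p0$ uniformly over $|k-n|\le s_n$. For each small fixed $\eta>0$, the ratio in (13) thus tends to one uniformly over $t\in[n(a+\eta),n(b-\eta)]$ and $|k-n|+|x|\le s_n$. Letting $\eta$ decrease to zero slowly enough defines $J_n$. Also, $\sup q_n=O(1/n)$.

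Next suppose that $\sigma$ is fixed and $r=o(\sqrt n)$. Choose $s_n=o(\sqrt n)$ with $s_n/r\to\infty$. By Stirling's formula, the density of $W_k/\sqrt{2n}$ tends to the standard Gaussian density, uniformly on compact sets and over $|k-n|\le s_n$. The same formula gives $\sup q_n=O(n^{-1/2})$. Take $J_n=n\log\sigma^2+[-K_n\sqrt n,K_n\sqrt n]$, with $K_n\to\infty$ slowly enough. ∎

The next lemma expresses the constraint imposed by reduction compatibility.

**Lemma 3.** *Fix $K$. For a normal criterion, uniformly over chains $\alpha_0\subsetneq\cdots\subsetneq\alpha_N$ and positive numbers $x_1,\dots,x_N$ with sum $G\le Kr$,*
$$\pi_{\alpha_0\alpha_N}(G)\le\{1+o(1)\}\sum_{i=1}^N\pi_{\alpha_{i-1}\alpha_i}(x_i)+o(1).$$

*Proof.* Put $z_i=x_{i+1}+\cdots+x_N$. For each $t$, there is a response vector for which every $\alpha_i$ has level $t+z_i$. To construct it, prescribe its squared lengths in the successive orthogonal differences of the model spaces and in the orthogonal complement of the last one.

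Fix this vector and the seed. Suppose that the smaller model is chosen from each pair $\{\alpha_{i-1},\alpha_i\}$. By (P2), no $\alpha_i$ with $i\ge1$ can be chosen from the whole chain. So $\alpha_0$ is chosen from the chain, and by (P2) also from $\{\alpha_0,\alpha_N\}$. Taking the contrapositive and averaging over the seed gives
$$\phi_{\alpha_0\alpha_N}(t,G)\le\sum_{i=1}^N\phi_{\alpha_{i-1}\alpha_i}(t+z_i,x_i).$$

Integrate against $q_n(t)$ over those $t\in J_n$ with $t+G\in J_n$. The omitted part of $J_n$ has mass at most $G\sup q_n=o(1)$. On the remaining part, $t+z_i\in J_n$, and (13) gives $q_n(t)\le\{1+o(1)\}q_n(t+z_i)$. A change of variable in each term completes the proof. ∎

The last lemma transfers the tolerance requirement from regression data to the artificial chains of Section C.

**Lemma 4.** *Fix $\eta,K>0$ and a normal criterion with tolerance $\delta$. Let $\alpha\subsetneq\beta$ with $d(\beta)\le r$, and put $m=d(\beta)-d(\alpha)$. Let $G>0$ be a random variable with density at most $K/\sqrt r$, variance at most $Kr$, and mean*
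$$\mu\in[2m+(\delta+\eta)r,\ Kr].$$
*Then $E\pi_{\alpha\beta}(G)\to1$, uniformly over these choices.*

*Proof.* Fix $A>0$, and let $I=[\mu-A\sqrt r,\mu+A\sqrt r]$. By Chebyshev's inequality,
$$E\{1-\pi_{\alpha\beta}(G)\}\le\frac K{A^2}+\frac K{\sqrt r}\int_I\{1-\pi_{\alpha\beta}(x)\}\,dx.$$
Since $A$ is arbitrary, it suffices to show that the integral is $o(\sqrt r)$.

Let $\boldsymbol u$ be a normalized column indexed by $\beta\setminus\alpha$, and let $\boldsymbol u_0$ be a unit vector orthogonal to all columns. Put $b=r+1-d(\beta)$ and $\bar V=n-d(\beta)+b$. Define $a>0$ by
$$a^2+m=\bar V(e^{\mu/n}-1)=\mu+o(r).$$
Then $a^2$ is of exact order $r$. Consider the regression function
$$\boldsymbol f=\sigma(a\boldsymbol u+\sqrt b\,\boldsymbol u_0). \tag{17}$$
Both models are wrong, and
$$\tau(\beta)=r+1,\qquad \tau(\alpha)-\tau(\beta)=a^2-m\ge(\delta+\eta)r-o(r).$$
Condition (A1) holds for the list $\{\alpha,\beta\}$. By (3), the probability of choosing $\alpha$ tends to zero. This convergence is uniform, because (3) applies to every sequence of problems. We may therefore average over the law of $\sigma$ fixed in Section C.3.

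Under (17), the level $T$ of $\beta$ and the level difference $X$ are
$$T=n\log(\sigma^2V/n),\qquad X=n\log\Big\{1+\frac{(a+Z)^2+Y}{V}\Big\}.$$
Here $\sigma,Z,Y,V$ are independent, $Z$ is standard Gaussian and $Y\sim\chi_{m-1}^2$. The variable $V$ is noncentral chi-squared, with $n-d(\beta)$ degrees of freedom and noncentrality $b$. We have shown that
$$E\{1-\phi_{\alpha\beta}(T,X)\}\to0. \tag{18}$$

By Chebyshev's inequality, the event $\mathcal V=\{|V-\bar V|\le n/\sqrt r\}$ has probability tending to one. Also, $|Y-m|\le3\sqrt r$ with probability at least $1/2$. When both hold, the equation $X=x$ for $x\in I$ reads
$$(a+Z)^2=V(e^{x/n}-1)-Y=a^2+O(\sqrt r).$$
It has a solution $Z=O(1)$, at which $0<\partial X/\partial Z\le C\sqrt r$. Hence, given $(\sigma,V)$ on $\mathcal V$, the density of $X$ is at least $c'/\sqrt r$ throughout $I$. By (18) and $\mathbb P(\mathcal V)\to1$,
$$\int_IE\{1-\phi_{\alpha\beta}(T,x)\}\,dx=o(\sqrt r).$$

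Finally, $V$ is a mixture of $\chi^2_{n-d(\beta)+2j}$ laws, with $j$ Poisson of mean $b/2\le r/2$. By (13), the density of $T$ is at least $\{1-o(1)\}q_n$ on $J_n$. Thus, uniformly in $x$,
$$E\{1-\phi_{\alpha\beta}(T,x)\}\ge1-\pi_{\alpha\beta}(x)-o(1).$$
Integrating over $I$ proves the lemma. ∎

## E. Proof of Theorem 3

*Part (i).* Fix $\lambda>2+\delta/\rho$ and a positive integer $L$. We claim that, for all large $n$, some $s\le D-L$ satisfies
$$\mathrm{pen}_n(s+m)-\mathrm{pen}_n(s)\le\lambda m\qquad\text{for }m=1,\dots,L. \tag{19}$$

Suppose that this fails along a subsequence. Starting from dimension 1, repeatedly take a step that violates (19). We reach some $k\in(D-L,D]$ with
$$\mathrm{pen}_n(k)-\mathrm{pen}_n(1)>\lambda(k-1).$$
Choose $\eta>0$ with $(\lambda-2)\rho>\delta+\eta$. Use (17) with $\alpha=\{1\}$, $\beta=\{1,\dots,k\}$, $b=r+1-k$ and $a^2=k-1+(\delta+\eta)r$. In both forms of $F$,
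$$F(\alpha)-F(\beta)=2(k-1)+(\delta+\eta)r+o_p(r).$$
This is below $\lambda(k-1)$ with probability tending to one, and then $\alpha$ is chosen from the pair. But $\mathcal R(\alpha)/\mathcal R(\beta)\to1+\delta+\eta$, which contradicts (3). This proves the claim.

Now let $\alpha=\{1,\dots,s\}$ be correct, and let $\alpha\oplus B'$ minimize $F+\lambda d$ over $\mathcal A(\alpha)$. Since $\lambda>2$, its dimension is at most that of the minimizer of $F+2d$. It is therefore eligible under either version of the criterion.

For each fixed $B$, we have $F(\alpha)-F(\alpha\oplus B)-Q_B\to_p0$. So, with probability at least $p(\lambda)-o(1)$,
$$F(\alpha)-F(\alpha\oplus B')>\lambda|B'|.$$
With probability tending to one, all the differences $F(\alpha)-F(\alpha\oplus B)$ are at most $1.1Q_B$. By (5),
$$\mathbb P(|B'|>L)\le\sum_{m>L}Cm^C0.95^m+o(1).$$
When the strict inequality above holds and $|B'|\le L$, (19) shows that $\alpha$ is not selected. Letting $n\to\infty$, then $L\to\infty$, and then $\lambda\downarrow2+\delta/\rho$ proves the lower bound.

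For attainment, use the logarithmic form with penalty (10), $\lambda=2+\delta/\rho$ and no rounding. Lemma 1 gives tolerance $\delta$. By (11), $\limsup\varepsilon_n\le\lim\mathbb P(M_n'>0)=p(\lambda/c)$. Now let $c\downarrow1$.

*Part (ii).* Property (P1) is immediate, and Lemma 1 gives tolerance $\delta$. Overfitting requires $M_n>\delta r$, with $\mathrm{pen}(k)=2k$. Apply (11) with $\lambda=2$ and $c=1.1$, followed by (5). This gives
$$\varepsilon_n\le Ce^{-\delta r/3.3}+e^{-c'n}=O(e^{-0.3\delta r}).\qquad∎$$

## F. Proof of Proposition 1

With ties broken as in (1), the criterion is normal because each score involves only its own model. In a nonparametric problem, compare the score of $\hat\alpha$ with that of a risk minimizer $\alpha^*$, and subtract $\|\boldsymbol e\|^2=n+o_p(r)$. In the notation of Lemma 1,
$$\Gamma(\hat\alpha)\le\max\{\Gamma(\alpha^*),\ d(\alpha^*)+\delta r+o_p(r)\}.$$
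Both $d(\alpha^*)$ and $r$ are at most $\tau(\alpha^*)$, so (7) gives tolerance $\delta$.

Now let $\alpha$ be correct, and put $k=n-d(\alpha)$. If $S(\alpha)\le k+\delta r$, its score is $n+\delta r+d(\alpha)$, and every larger model has a strictly larger score. By Chernoff's bound, the probability of overfitting is therefore at most
$$\mathbb P(\chi_k^2>k+\delta r)\le\exp\Big\{-\frac{\delta^2r^2}{4(k+\delta r)}\Big\}\le\exp\Big(-\frac{\delta^2r^2}{5n}\Big)$$
for large $n$. ∎
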